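# On the Calibration of Quantile Forward Regression: Optimal Rates without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear forecast of the $\tau$-th quantile is calibrated if its hit indicator, centered at $\tau$, is orthogonal to every covariate in the population. We study calibration when the number of covariates $p$ may be exponentially larger than the sample size $n$. We assume no sparsity, correct specification, eigenvalue condition or lower bound on the density. We give a one-pass forward algorithm that selects at most $K$ covariates and solves all $p$ population equations to accuracy $K^{-1/2}+\sqrt{\log p/n}$. This rate is minimax optimal. An upper bound $\kappa$ on the rescaled conditional density enters only through a power of $\log\kappa$, so the result extends to arbitrary response distributions. In contrast, the worst-case error of ordinary quantile forward regression is $(\kappa/n)^{1/4}$ up to a logarithmic factor, whatever stopping rule is used.

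**Keywords:** Backtesting; Forward regression; High dimensionality; Quantile regression

**JEL classification:** C14, C21, C53, C55

## 1 Introduction

The population regression quantile of Koenker and Bassett (1978) is a solution of the $p$ equations

$$G_j(\boldsymbol\beta):=E\left[x_j\left(1\{y\le \boldsymbol x^T\boldsymbol\beta\}-\tau\right)\right]=0,\qquad j=1,\dots,p.\tag{1}$$

These equations keep their meaning when the linear model is wrong. For the intercept, (1) says that a 5% growth-at-risk forecast is breached 5% of the time. For a dummy variable, it says the same within the corresponding group. They are the moment conditions examined by the usual backtests; see Engle and Manganelli (2004) and Brownlees and Souza (2021). We call $\|\boldsymbol G(\boldsymbol\beta)\|_\infty$ the *calibration error*.

When $p>n$, the usual theory assumes that the coefficients are sparse, as in Belloni and Chernozhukov (2011). Giannone et al. (2021) find little support for this assumption in economic data. Chen (2022) therefore studies quantile forward regression in models that may be dense, and compares its loss with that of a best sparse approximation. His estimation error is $\sqrt{K\log p/n}$ after $K=o(\log p)$ steps. In a dense model, however, a best sparse approximation can violate (1) badly. Selecting more covariates reduces this violation but increases overfitting.

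This leaves a basic question. If the coefficients cannot be estimated at all, can a forward algorithm still deliver a valid quantile forecast, and how accurately? This paper gives three answers.

First, we construct a sequential forward algorithm that reaches calibration error $\varepsilon$ with $O(\varepsilon^{-2})$ covariates and $O(\varepsilon^{-2}\log p)$ observations, in $O(np)$ operations. The sampling error does not grow with the number of selected covariates. The sample size is of the same order as that needed to estimate $\boldsymbol G$ at a single given forecast. The algorithm can be started from any initial forecast, and does not increase its population check loss.

Second, the two resources depend only polylogarithmically on the density bound. We show that the orders $\varepsilon^{-2}$ and $\varepsilon^{-2}\log p$ are both necessary, and that a logarithm of the density bound cannot be removed from the model size.

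Third, neither the $K$-step nor the $t$-threshold algorithm in Chen (2022) can do this. Their worst-case error is of order $(\kappa/n)^{1/4}$, up to a logarithmic factor, even in a correctly specified model and with the best stopping time. For large $\kappa$, they converge at a logarithmic rate while the new algorithm converges at nearly the root-$n$ rate.

Section 2 describes the framework and the algorithms. Section 3 states the main theorem and its optimality. Section 4 treats ordinary quantile forward regression, and section 5 concludes. All proofs are in the appendix.

**Relevant literature**

Forward selection for quantile regression has been analyzed for screening and for loss approximation by Chen (2022), Honda and Lin (2023) and Chen and Lee (2024). These papers do not consider (1) for the unselected covariates.

Equations (1) are the quantile version of multiaccuracy (Hébert-Johnson et al., 2018), and are called group-conditional coverage in conformal prediction. Quantile regression on all covariates has coverage error of order $\sqrt{p\log n/n}$ (Duchi, 2025), which requires $p\ll n$. Bai et al. (2021) find a coverage bias when $p$ is proportional to $n$, and Gibbs et al. (2025) correct the marginal coverage in that regime.

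The iterative methods of Jung et al. (2023) and Deng et al. (2023) allow many groups. Their bounds are polynomial in the density bound, and their sample sizes grow faster than $\varepsilon^{-2}$. Online methods (Gupta et al., 2022) give nearly root-$n$ rates, but with randomized forecasts. For conditional means, Noarov and Roth (2026) remove the randomization at a logarithmic cost. Their predictor is neither linear nor sparse.

Our algorithm uses several known devices. Repeated re-centering of a penalty is the recursive regularization of Allen-Zhu (2018) and Foster et al. (2019), whose Euclidean bounds lose powers of $\log(1/\varepsilon)$. Recursive score estimates come from Nguyen et al. (2017). The inner loop is a Frank and Wolfe (1956) iteration with averaged scores, in the spirit of Cutkosky (2019), and samples from exponential weights as in Grigoriadis and Khachiyan (1995). The smoothed check loss is that of Fernandes et al. (2021).

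Two properties of the check loss make this combination sharp. Nearly optimal forecasts have nearly the same hits, which removes the powers of $\log(1/\varepsilon)$. Smoothing at the scale of the current optimization error costs the same in every round, which removes the polynomial dependence on the density.

**Notations**

We write $\rho_\tau(u)=u(\tau-1\{u<0\})$, and $\boldsymbol e_j$ for the $j$-th unit vector. The number of nonzero entries of a vector is $\|\cdot\|_0$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are universal in upper bounds and may depend on $\tau$ in lower bounds. Throughout, $p\ge2$.

## 2 Model framework and algorithms

### 2.1 Model and assumptions

Let $L(\boldsymbol\beta)=E[\rho_\tau(y-\boldsymbol x^T\boldsymbol\beta)-\rho_\tau(y)]$. This is finite without any moment condition on $y$.

**Assumption 1.** *The observations are i.i.d. copies of $(y,\boldsymbol x)$.*

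**Assumption 2.** *For some $M\ge1$ and all $j$, $Ex_j^2\le1$ and $|x_j|\le M$.*

**Assumption 3.** *The conditional density of $y$ given $\boldsymbol x$ is at most $\bar f$, and $\inf L\ge-B$. We put $\kappa=\bar fB$ and take $\kappa\ge1$.*

Under these assumptions $L$ is convex and $\nabla L=\boldsymbol G$. The number $\kappa$ does not depend on the units of $y$. To start from a fixed initial forecast $q_0(\boldsymbol x)$, replace $y$ by $y-q_0(\boldsymbol x)$.

### 2.2 Quantile forward regression algorithms

The first algorithm is the sample version of the two procedures in Chen (2022). The *gain* of a covariate is the decrease in the minimized sample check loss when it is added to the model.

**Algorithm 1** Ordinary quantile forward regression

1. Start from the empty model and $\hat{\boldsymbol\beta}_0=\boldsymbol 0$.
2. While some gain is positive, add a covariate with the largest gain and refit. Call the estimate after $k$ steps $\hat{\boldsymbol\beta}_k$.
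3. The $K$-step rule stops at $k=K$. The $t$-threshold rule stops as soon as no gain exceeds $t$.

The new algorithm takes $\varepsilon,\delta,M,\bar f,B$ as inputs. Multiply $y$ by $\bar f$, so that $\bar f=1$ and $B=\kappa$, and divide the output by $\bar f$ at the end. Define the hit and its smoothed version by

$$I(\boldsymbol\beta)=I_0(\boldsymbol\beta)=1\{y\le\boldsymbol x^T\boldsymbol\beta\},\qquad I_b(\boldsymbol\beta)=\int_{-1/2}^{1/2}1\{y+bu\le \boldsymbol x^T\boldsymbol\beta\}\,du .$$

There is one round for each $r\ge0$ with $D_r:=\kappa2^{-r}>\varepsilon^2/8$. Put $\nu_r=\min\{1,M^2\sqrt{D_r}\}$ and $W=\sum_r\nu_r^{1/4}$, where the sum is over these rounds. Dropping the index $r$, the parameters of a round are

$$\theta=\frac{\varepsilon\nu^{1/4}}{16W},\qquad R=\frac D\theta,\qquad b=D\,1\{D>1\},\qquad \Lambda=\log\frac{20pW}{\delta\nu^{1/4}},$$

$$T=\left\lceil\frac{192\min\{1,D\}}{\theta^2}\right\rceil,\qquad N=\left\lceil\frac{20000\Lambda\nu}{\theta^2}\right\rceil,\qquad m=\left\lceil\frac NT\right\rceil,\qquad\eta=\frac{48\Lambda}{A_TD},$$

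where $A_k=k(k+1)/2$. Let $\mathcal A=\{\boldsymbol0,\pm R\boldsymbol e_1,\dots,\pm R\boldsymbol e_p\}$. The symbol $\hat E_m$ denotes an average over $m$ observations that no earlier step has used.

**Algorithm 2** Sequential quantile forward regression

1. Set $\boldsymbol\beta=\boldsymbol0$, $\mu=\varepsilon/8$ and $\boldsymbol g=\hat E_{N'}[\boldsymbol x(I(\boldsymbol 0)-\tau)]$, with $N'=\lceil200\varepsilon^{-2}\log(4p/\delta)\rceil$.
2. In each round, set $\lambda=\mu+\theta$ and $\boldsymbol\Delta_0=\boldsymbol z_0=\boldsymbol0$, and do the following.

   (a) For $k=1,\dots,T$, update the scores by
   $$\boldsymbol z_k=\boldsymbol z_{k-1}+k\left(\boldsymbol g+\hat E_m\left[\boldsymbol x\left(I_b(\boldsymbol\beta+\boldsymbol\Delta_{k-1})-I(\boldsymbol\beta)\right)\right]\right).$$
   Draw $\boldsymbol w_k\in\mathcal A$ with probability proportional to $\exp\{-\eta(\langle\boldsymbol z_k,\boldsymbol w\rangle+A_k\lambda\|\boldsymbol w\|_1)\}$. Set $\boldsymbol\Delta_k=((k-1)\boldsymbol\Delta_{k-1}+2\boldsymbol w_k)/(k+1)$.

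   (b) On one new batch of size $N$, compute
   $$\boldsymbol g'=\boldsymbol g+\hat E_N[\boldsymbol x(I(\boldsymbol\beta+\boldsymbol\Delta_T)-I(\boldsymbol\beta))],\qquad\hat H=\langle\boldsymbol g,\boldsymbol\Delta_T\rangle+\lambda\|\boldsymbol\Delta_T\|_1+\hat E_NZ,$$
   where $Z=\rho_\tau(y-\boldsymbol x^T(\boldsymbol\beta+\boldsymbol\Delta_T))-\rho_\tau(y-\boldsymbol x^T\boldsymbol\beta)-(I(\boldsymbol\beta)-\tau)\boldsymbol x^T\boldsymbol\Delta_T$.

   (c) If $\hat H\le-D/8$, replace $(\boldsymbol\beta,\boldsymbol g)$ by $(\boldsymbol\beta+\boldsymbol\Delta_T,\boldsymbol g')$. In either case, increase $\mu$ by $2\theta$.
3. Return $\hat{\boldsymbol\beta}=\boldsymbol\beta$.

Each iteration of (a) adds at most one covariate. It favors covariates whose average out-of-sample score $|z_{k,j}|/A_k$ exceeds $\lambda$. Step (c) keeps the additions of a round only if they improve the loss. The random draws are used only in estimation, and the output is an ordinary linear forecast.

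### 2.3 Related definitions

**Definition 2.1.** Given a pair $(\boldsymbol\beta,\boldsymbol g)$, let $\boldsymbol\xi=\boldsymbol g-\boldsymbol G(\boldsymbol\beta)$. The pair is *$(\mu,D)$-stable* if $\|\boldsymbol\xi\|_\infty\le\mu$ and

$$L(\boldsymbol\beta+\boldsymbol\Delta)-L(\boldsymbol\beta)+\langle\boldsymbol\xi,\boldsymbol\Delta\rangle+\mu\|\boldsymbol\Delta\|_1\ge-D\quad\text{for all }\boldsymbol\Delta\in\mathbb R^p .$$

A stable pair can be far from minimizing $L$, since a dense improvement has a large $l_1$ norm. This is why stability is attainable without sparsity. The estimation error $\boldsymbol\xi$ is treated as part of the objective, so later rounds do not pay for it again.

## 3 Non-asymptotic properties of sequential quantile forward regression

### 3.1 Calibration bound

In the two lemmas below, $\bar f=1$. Let $L_b(\boldsymbol\beta)=E[\rho_\tau(y+bU-\boldsymbol x^T\boldsymbol\beta)-\rho_\tau(y)]$, where $U$ is independent and uniform on $[-1/2,1/2]$. Then $L_0=L$ and $\nabla L_b(\boldsymbol\beta)=E[\boldsymbol x(I_b(\boldsymbol\beta)-\tau)]$.

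**Lemma 3.1.** *Under assumptions 2 and 3, for all $b\ge0$, $\boldsymbol\beta$ and $\boldsymbol\Delta$:*

*(i) $L\le L_b\le L+b/8$.*

*(ii) $L_b(\boldsymbol\beta+\boldsymbol\Delta)\le L_b(\boldsymbol\beta)+\langle\nabla L_b(\boldsymbol\beta),\boldsymbol\Delta\rangle+\|\boldsymbol\Delta\|_1^2/(2\max\{1,b\})$.*

*(iii) $P(I(\boldsymbol\beta+\boldsymbol\Delta)\ne I(\boldsymbol\beta))^2\le4[L(\boldsymbol\beta+\boldsymbol\Delta)+L(\boldsymbol\beta)-2L(\boldsymbol\beta+\boldsymbol\Delta/2)]$.*

**Lemma 3.2.** *(One round) Let assumptions 1–3 hold and $\varepsilon\le1/M$. Suppose that a round starts from a $(\mu,D)$-stable pair. With conditional probability at least $1-10pe^{-\Lambda}$, it ends at a $(\mu+2\theta,D/2)$-stable pair and does not increase $L$.*

**Theorem 3.1.** *Let assumptions 1–3 hold, $0<\varepsilon\le1/M$ and $0<\delta<1$. Put $\ell=\log(e\kappa M)$. Algorithm 2 uses*

$$n\le C\,\frac{\ell^3\log(p\ell/\delta)}{\varepsilon^2}$$

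*observations and $O(np)$ arithmetic operations. Its output satisfies $\|\hat{\boldsymbol\beta}\|_0\le C\ell^3/\varepsilon^2$. With probability at least $1-\delta$,*

$$\max_{j\le p}|G_j(\hat{\boldsymbol\beta})|\le\varepsilon\qquad\text{and}\qquad L(\hat{\boldsymbol\beta})\le L(\boldsymbol0).$$

*Remark 3.1.* One may fit any forecast $q_0$ on half of the data and apply algorithm 2 to its residuals on the other half. By the last inequality, every check-loss bound for $q_0$ is preserved. This includes the fast rates of penalized estimators when the model happens to be sparse. Crude values of $\bar f$ and $B$ suffice, since the bounds involve only their logarithms.

The logarithmic dependence also allows us to drop the density assumption. The next statement covers discrete responses and rare groups.

**Corollary 3.1.** *(Arbitrary responses) Let $\mathcal G_1,\dots,\mathcal G_p$ be possibly overlapping groups with known probabilities $\pi_j\ge\varepsilon^2$, and let $x_j=1_{\mathcal G_j}/\sqrt{\pi_j}$. Assume only i.i.d. sampling and $\inf L\ge-B$. Given a tolerance $0<h\le B$, put $\ell=\log(2eB/(h\varepsilon))$. Within the bounds on sample size, model size and time in theorem 3.1, one can compute a linear forecast $\hat q$ such that, with probability at least $1-\delta$, for all $j$,*

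$$P(y\le\hat q\mid \mathcal G_j)\le\tau+\frac\varepsilon{\sqrt{\pi_j}},\qquad P(y\le\hat q+h\mid \mathcal G_j)\ge\tau-\frac\varepsilon{\sqrt{\pi_j}} .$$

Here the probabilities refer to a new observation. A tolerance such as $h=B\varepsilon^{100}$ costs only powers of $\log(1/\varepsilon)$.

### 3.2 Optimality

Let $\mathcal P(p,\kappa)$ be the class of distributions that satisfy assumptions 2 and 3 with $M=B=1$ and $\bar f=\kappa$.

**Theorem 3.2.** *Let $\kappa\ge2^{15}$ and $K\ge1$.*

*(i) Every estimator satisfies $\sup_{\mathcal P(p,\kappa)}E\|\boldsymbol G(\hat{\boldsymbol\beta})\|_\infty\ge c\min\{1,\sqrt{\log p/n}\}$.*

*(ii) If $p\ge8K$, some distribution in $\mathcal P(p,\kappa)$ has $\|\boldsymbol G(\boldsymbol\beta)\|_\infty\ge c/\sqrt K$ whenever $\|\boldsymbol\beta\|_0\le K$.*

*(iii) If $p$ is sufficiently large, the bound in (ii) can be replaced by $c\min\{1,\sqrt{\log\kappa/K}\}$.*

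Part (i) is a standard hypercube argument; compare Areces et al. (2024). Part (iii) shows that a bound on the model size that is free of $p$ must be at least of order $\varepsilon^{-2}\log\kappa$. Parts (i) and (ii), together with theorem 3.1 for $\delta=1/p$, give the minimax rate.

**Corollary 3.2.** *For fixed $\tau$ and $\kappa\ge2^{15}$, uniformly over $n$, $K$ and $p\ge8K$,*

$$\inf_{\hat{\boldsymbol\beta}:\ \|\hat{\boldsymbol\beta}\|_0\le K}\ \sup_{\mathcal P(p,\kappa)}E\|\boldsymbol G(\hat{\boldsymbol\beta})\|_\infty\asymp\min\left\{1,\ \frac1{\sqrt K}+\sqrt{\frac{\log p}n}\right\}.$$

## 4 Asymptotic analysis of ordinary quantile forward regression

A uniform convergence argument gives the following guarantee for algorithm 1. The threshold refers to the average sample loss.

**Theorem 4.1.** *Let assumptions 1–3 hold with $M=1$, $E\rho_\tau(y)\le B$ and $\kappa\log p\le n$. With $t=B\sqrt{\log p/(n\kappa)}$, the $t$-threshold estimator satisfies*

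$$\|\boldsymbol G(\hat{\boldsymbol\beta})\|_\infty=O_p\left((\kappa\log p/n)^{1/4}\right).$$

The exponent $1/4$ cannot be improved, for either $n$ or $\kappa$.

**Theorem 4.2.** *Fix $\tau\in(0,1)$ and let $1\le\kappa_n\le n/(\log n)^5$. For all large $n$ there is a correctly specified linear quantile model with $p\le2n$, $M=1$, $E\rho_\tau(y)\le C$ and $\bar f=\kappa_n$, such that*

$$P\left(\min_k\|\boldsymbol G(\hat{\boldsymbol\beta}_k)\|_\infty\ge c\,(\kappa_n/n)^{1/4}\right)\to1 .$$

*The minimum is over the entire path of algorithm 1, and ties may be broken arbitrarily.*

The theorem covers the $K$-step rule, the $t$-threshold rule and every other way to choose a point on the path. On the same models, algorithm 2 has error $O_p((\log n)^2/\sqrt n)$.

The reason for the failure is a selection bias. When two covariates are equally good in the population, choosing the one with the smaller sample loss moves the hit rate in a systematic direction. These small biases add up over many such choices. In our construction, by the time one source of miscalibration has been removed, another has been created.

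## 5 Conclusion

The population equations of quantile regression can be solved at the rate $\sqrt{\log p/n}$ without sparsity. A forward algorithm does so in linear time, with the smallest possible order of model size. Ordinary forward regression loses a polynomial factor.

Three limitations remain. The dependence of the optimal model size on the density bound is determined only between $\log\kappa$ and $\log^3\kappa$. Our bounds do not improve as $\tau\to0$, although the variance of the hits does. Finally, the constants in algorithm 2 were chosen for the proof, and we have not studied its tuning in small samples.

## A Proofs

### A.1 Proof of lemma 3.1

Part (i) follows from $\rho_\tau(u)=|u|/2+(\tau-1/2)u$ and $0\le E|u+bU|-|u|\le b/4$.

For (ii), the conditional density of $y+bU$ is at most $1/\max\{1,b\}$. Also, $E(\boldsymbol x^T\boldsymbol\Delta)^2\le\|\boldsymbol\Delta\|_1^2$ by Minkowski's inequality. Taylor's formula gives the claim.

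For (iii), fix $\boldsymbol x$ and let $\varphi(u)=E[\rho_\tau(y-u)-\rho_\tau(y)\mid\boldsymbol x]$. Its derivative $F(u\mid\boldsymbol x)-\tau$ is nondecreasing and 1-Lipschitz, so

$$\varphi(v)-\varphi(u)-\varphi'(u)(v-u)\ge\tfrac12(\varphi'(v)-\varphi'(u))^2 .$$

Take $u=\boldsymbol x^T(\boldsymbol\beta+\boldsymbol\Delta/2)$, and add the inequalities for $v_0=\boldsymbol x^T\boldsymbol\beta$ and $v_1=\boldsymbol x^T(\boldsymbol\beta+\boldsymbol\Delta)$. This gives

$$\varphi(v_0)+\varphi(v_1)-2\varphi(u)\ge\tfrac14\left(F(v_1\mid\boldsymbol x)-F(v_0\mid\boldsymbol x)\right)^2 .$$

The absolute difference of these distribution functions is the conditional probability that the two hits differ. Take expectations and apply Jensen's inequality. □

### A.2 Proof of lemma 3.2

Condition on the state at the start of the round. Since $\theta\le\varepsilon/16$, $M\varepsilon\le1$ and $D>\varepsilon^2/8$, we have

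$$M\theta\le\nu.\tag{2}$$

Define

$$\psi(\boldsymbol\Delta)=L_b(\boldsymbol\beta+\boldsymbol\Delta)-L(\boldsymbol\beta)+\langle\boldsymbol\xi,\boldsymbol\Delta\rangle,\qquad H_b(\boldsymbol\Delta)=\psi(\boldsymbol\Delta)+\lambda\|\boldsymbol\Delta\|_1 .$$

Let $H$ be the function $H_b$ with $L$ in place of $L_b$. Lemma 3.1(i) gives $H\le H_b\le H+D/8$. By stability, $H(\boldsymbol\Delta)\ge\theta\|\boldsymbol\Delta\|_1-D$, while $H(\boldsymbol0)=0$. Hence $H$ attains its global minimum $H^*\le0$ in the ball $\mathcal B=\{\|\boldsymbol\Delta\|_1\le R\}$. All iterates $\boldsymbol\Delta_k$ lie in $\mathcal B$.

If $D\le1$, then $b=0$. In this case lemma 3.1(iii) and stability at $\boldsymbol\Delta/2$ give

$$P(I(\boldsymbol\beta+\boldsymbol\Delta)\ne I(\boldsymbol\beta))^2\le4[\psi(\boldsymbol\Delta)-2\psi(\boldsymbol\Delta/2)]\le4[H(\boldsymbol\Delta)+2D].\tag{3}$$

*Step 1: a deterministic inequality.* Put

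$$a_s(\boldsymbol w)=\langle\boldsymbol z_s-\boldsymbol z_{s-1},\boldsymbol w\rangle+s\lambda\|\boldsymbol w\|_1,\qquad\bar a_s(\boldsymbol w)=s\langle\nabla\psi(\boldsymbol\Delta_{s-1}),\boldsymbol w\rangle+s\lambda\|\boldsymbol w\|_1 .$$

Given the first $s-1$ iterations, $\bar a_s$ is the mean of $a_s$.

We have $\boldsymbol\Delta_s-\boldsymbol\Delta_{s-1}=(s/A_s)(\boldsymbol w_s-\boldsymbol\Delta_{s-1})$ and $s^2/A_s\le2$. Lemma 3.1(ii) therefore yields

$$A_s\psi(\boldsymbol\Delta_s)\le A_{s-1}\psi(\boldsymbol\Delta_{s-1})+s\left[\psi(\boldsymbol\Delta_{s-1})+\langle\nabla\psi(\boldsymbol\Delta_{s-1}),\boldsymbol w_s-\boldsymbol\Delta_{s-1}\rangle\right]+\frac{4R^2}{\max\{1,D\}} .$$

For any $\boldsymbol\Delta\in\mathcal B$, convexity bounds the bracket by $\psi(\boldsymbol\Delta)+\langle\nabla\psi(\boldsymbol\Delta_{s-1}),\boldsymbol w_s-\boldsymbol\Delta\rangle$. Moreover, $A_k\|\boldsymbol\Delta_k\|_1\le\sum_{s\le k}s\|\boldsymbol w_s\|_1$. Finally, $\sum_s\bar a_s(\boldsymbol\Delta)$ is a convex combination of the values of $\sum_s\bar a_s$ at $\boldsymbol0$ and at the points $\operatorname{sign}(\Delta_j)R\boldsymbol e_j$. Summing over $s\le k$, we obtain

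$$A_k[H_b(\boldsymbol\Delta_k)-H_b(\boldsymbol\Delta)]\le\sum_{s\le k}\bar a_s(\boldsymbol w_s)-\min_{\boldsymbol w\in\mathcal A}\sum_{s\le k}\bar a_s(\boldsymbol w)+\frac{A_TD}{24}.\tag{4}$$

The last term uses $4R^2T/\max\{1,D\}=4TD\min\{1,D\}/\theta^2\le A_TD/24$.

*Step 2: the selection error.* Let

$$\sigma_s^2=\max_jE\left[x_j^2(I_b(\boldsymbol\beta+\boldsymbol\Delta_{s-1})-I(\boldsymbol\beta))^2\right],\qquad V_k=\frac{R^2}m\sum_{s\le k}s^2\sigma_s^2,$$

where the expectation is over a new observation. For $\boldsymbol w\ne\boldsymbol0$ in $\mathcal A$, the difference $a_s(\boldsymbol w)-\bar a_s(\boldsymbol w)$ is $sR/m$ times a sum of $m$ conditionally independent centered variables. Each is bounded by $2M$ and has variance at most $\sigma_s^2$.

By (2) and $mT\ge N$, we have $2M\eta TR=192M\Lambda/((T+1)\theta)\le m$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ now gives

$$E_{s-1}\exp\{\pm\eta(a_s(\boldsymbol w)-\bar a_s(\boldsymbol w))\}\le\exp\{\eta^2(V_s-V_{s-1})\},\qquad\boldsymbol w\in\mathcal A.\tag{5}$$

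Let $\Phi_k=|\mathcal A|^{-1}\sum_{\boldsymbol w\in\mathcal A}\exp\{-\eta\sum_{s\le k}a_s(\boldsymbol w)\}$. Let $\Pi_k$ be the distribution from which $\boldsymbol w_k$ is drawn, with $\Pi_0$ uniform. Then

$$\frac{\Phi_k}{\Phi_{k-1}}\sum_{\boldsymbol w}\Pi_k(\boldsymbol w)e^{\eta\bar a_k(\boldsymbol w)}=\sum_{\boldsymbol w}\Pi_{k-1}(\boldsymbol w)e^{\eta(\bar a_k(\boldsymbol w)-a_k(\boldsymbol w))}.$$

Average first over $\boldsymbol w_k$ and then over the $k$-th batch. By (5), the process

$$\Phi_k\exp\Big\{\eta\sum_{s\le k}\bar a_s(\boldsymbol w_s)-\eta^2V_k\Big\}$$

is a supermartingale starting at one. So is $\exp\{\eta\sum_{s\le k}(a_s(\boldsymbol w)-\bar a_s(\boldsymbol w))-\eta^2V_k\}$ for each $\boldsymbol w\in\mathcal A$.

We apply the maximal inequality for nonnegative supermartingales. Outside an event of probability $2|\mathcal A|e^{-\Lambda}$, the first process stays below $e^\Lambda/|\mathcal A|$ and all the others stay below $e^\Lambda$. Bounding $\Phi_k$ from below by any one of its terms, we conclude that

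$$\sum_{s\le k}\bar a_s(\boldsymbol w_s)-\min_{\boldsymbol w\in\mathcal A}\sum_{s\le k}\bar a_s(\boldsymbol w)\le\frac{2\Lambda}\eta+2\eta V_k=\frac{A_TD}{24}+2\eta V_k\quad\text{for all }k\le T.\tag{6}$$

*Step 3: the variance.* On this event, we show by induction on $k$ that

$$A_k[H_b(\boldsymbol\Delta_k)-H_b(\boldsymbol\Delta)]\le A_TD/8\quad\text{for all }\boldsymbol\Delta\in\mathcal B.\tag{7}$$

Suppose that (7) holds for all indices below $k$. We claim that $\sigma_s^2\le4\nu T/s$ for $s\le k$. Always $\sigma_s^2\le1$, which settles the case $D>1$.

If $D\le1$, then $\sigma_1=0$. For $s\ge2$, (7) with $\boldsymbol\Delta=\boldsymbol0$ gives $H(\boldsymbol\Delta_{s-1})\le A_TD/(8A_{s-1})\le DT^2/(2s^2)$. By (3), $\sigma_s^2\le4M^2\sqrt D\,T/s$, which proves the claim.

It follows that

$$2\eta V_k\le\frac{8\eta\nu TR^2A_T}m=\frac{384\Lambda\nu TD}{m\theta^2}\le\frac{A_TD}{24},$$

because $mT\ge20000\Lambda\nu/\theta^2$. Together with (4) and (6), this proves (7). Taking $k=T$ gives

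$$H(\boldsymbol\Delta_T)\le H^*+D/4.\tag{8}$$

*Step 4: acceptance.* Condition on $\boldsymbol\Delta_T$, and let $J=I(\boldsymbol\beta+\boldsymbol\Delta_T)-I(\boldsymbol\beta)$. Then $E\hat H=H(\boldsymbol\Delta_T)$ and $0\le Z\le|\boldsymbol x^T\boldsymbol\Delta_T||J|$. If $D\le1$, (3) and (8) give $E|J|\le3\sqrt D$.

Thus, for every $D$, each of the $p+1$ variables $x_jJ$ and $Z/R$ is bounded by $M$ and has second moment at most $3\nu$. By Bernstein's inequality and (2), each of their averages deviates from its mean by more than $\theta/8$ with probability at most $2\exp\{-N\theta^2/(576\nu)\}\le2e^{-\Lambda}$. Exclude these events, so that $|\hat H-H(\boldsymbol\Delta_T)|\le D/8$. The total excluded probability is at most $(6p+4)e^{-\Lambda}\le10pe^{-\Lambda}$.

Let $\boldsymbol\Delta^+\in\{\boldsymbol0,\boldsymbol\Delta_T\}$ be the move made in step (c). If $\boldsymbol\Delta_T$ is accepted, then $H(\boldsymbol\Delta_T)\le0$. If it is rejected, then $H(\boldsymbol\Delta_T)>-D/4$, so $H^*>-D/2$ by (8). In both cases,

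$$H(\boldsymbol\Delta^+)\le\min\{0,H^*+D/2\}.$$

Write $\boldsymbol\beta^+=\boldsymbol\beta+\boldsymbol\Delta^+$. Since $\|\boldsymbol\xi\|_\infty\le\lambda$, we have $L(\boldsymbol\beta^+)-L(\boldsymbol\beta)\le H(\boldsymbol\Delta^+)\le0$. For every $\boldsymbol\Delta\in\mathbb R^p$, the triangle inequality gives

$$L(\boldsymbol\beta^++\boldsymbol\Delta)-L(\boldsymbol\beta^+)+\langle\boldsymbol\xi,\boldsymbol\Delta\rangle+\lambda\|\boldsymbol\Delta\|_1\ge H(\boldsymbol\Delta^++\boldsymbol\Delta)-H(\boldsymbol\Delta^+)\ge-D/2 .$$

The new estimation error differs from $\boldsymbol\xi$ by at most $\theta$ in each coordinate. Hence the new pair is $(\mu+2\theta,D/2)$-stable. □

### A.3 Proof of theorem 3.1

By Bernstein's inequality and $M\varepsilon\le1$, the initial error satisfies $\|\boldsymbol\xi\|_\infty\le\varepsilon/8$ with probability at least $1-\delta/2$. The initial pair is then $(\varepsilon/8,\kappa)$-stable.

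Apply lemma 3.2 to each round. The failure probabilities sum to $\sum_r\delta\nu_r^{1/4}/(2W)=\delta/2$, and $2\sum_r\theta_r=\varepsilon/8$. With probability at least $1-\delta$, the loss never increases and the final pair is $(\varepsilon/4,\varepsilon^2/8)$-stable.

Take $\boldsymbol\Delta=\pm(\varepsilon/2)\boldsymbol e_j$ in definition 2.1. By lemma 3.1(ii),

$$-\frac\varepsilon2|G_j(\hat{\boldsymbol\beta})|+\frac{\varepsilon^2}8+\frac{\varepsilon^2}4\ge-\frac{\varepsilon^2}8 ,$$

which is $|G_j(\hat{\boldsymbol\beta})|\le\varepsilon$.

It remains to count. At most $1+\log_2(\kappa M^4)$ rounds have $\nu_r=1$, and afterwards $\nu_r$ decreases geometrically. Thus $W\le C\ell$. Also, $\min\{1,D_r\}\le\nu_r$ and

$$1\le\frac{\nu_r}{\theta_r^2}=\frac{256W^2\nu_r^{1/2}}{\varepsilon^2}.$$

Therefore $\|\hat{\boldsymbol\beta}\|_0\le\sum_rT_r\le CW^3/\varepsilon^2$. Since $T_r\le N_r$, round $r$ uses at most $3N_r$ observations. The function $\nu^{1/4}\log(1/\nu)$ is bounded on $(0,1]$, so $\sum_rN_r\le CW^3\varepsilon^{-2}\log(20pW/\delta)$. Each observation and each iteration costs $O(p)$ operations. □

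### A.4 Proof of corollary 3.1

Apply theorem 3.1 to $y'=y-hU'$, where $U'$ is independent and uniform on $[0,1]$. The conditional density of $y'$ is at most $1/h$. Its loss function is at least $L-h\ge-2B$. We may take $M=1/\varepsilon$. The theorem gives $|P(y'\le\hat q\mid\mathcal G_j)-\tau|\le\varepsilon/\sqrt{\pi_j}$. Finally, $\{y\le\hat q\}\subseteq\{y'\le\hat q\}\subseteq\{y\le\hat q+h\}$. □

### A.5 Proof of theorem 3.2

Each construction has $N$ equally likely types. Covariate $j$ is a function of the type, given by a vector $\boldsymbol s_j\in\{\pm1\}^N$. Unused covariates are set to zero. For a forecast $\boldsymbol q\in\mathbb R^N$, put $v_i=P(y\le q_i\mid\text{type }i)-\tau$. Then $G_j=\langle\boldsymbol s_j,\boldsymbol v\rangle/N$.

*Part (i).* Take $N=\min\{\lfloor\log_2p\rfloor,n\}$ and use all sign vectors, so that $\|\boldsymbol G\|_\infty=\|\boldsymbol v\|_1/N$. Given type $i$, let $y$ be normal with variance one and $\tau$-th quantile $\sigma_iu$. Here $u=\frac12\sqrt{N/n}$, and the $\sigma_i$ are independent uniform signs.

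Changing one sign changes the sample law by Kullback–Leibler divergence $2nu^2/N=1/2$, and hence by total variation at most $1/2$. Therefore $\sigma_i\hat q_i\le0$ with probability at least $1/4$. On that event $|v_i|\ge cu$, which proves (i).

*A counting argument.* For the other parts, take $N$ even and $\boldsymbol a\in[0,1]^N$. Given type $i$, let $\kappa(y-a_i)$ be uniform on $[-\tau,1-\tau]$. This distribution belongs to $\mathcal P(p,\kappa)$. If $|q_i-a_i|>1/\kappa$, then $|v_i|\ge\tau_*:=\min\{\tau,1-\tau\}$.

Suppose that the $K$-sparse forecasts lie in $J$ subspaces of dimension at most $K$, and draw $\boldsymbol a$ uniformly. Fix one subspace and a set of $N/2$ coordinates. In the projection of the subspace on these coordinates, the sup-norm ball of radius two has a $1/\kappa$-net of size at most $(5\kappa)^K$. The projection of $\boldsymbol a$ is within $2/\kappa$ of a given net point with probability at most $(4/\kappa)^{N/2}$. Consequently, if

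$$J\,2^N(5\kappa)^K(4/\kappa)^{N/2}<1,\tag{9}$$

there is an $\boldsymbol a$ for which every $K$-sparse forecast has $|v_i|\ge\tau_*$ for at least $N/2$ types.

*Part (ii).* Let $N\in[4K,8K)$ be a power of two, and use the rows of a Hadamard matrix. Then $J\le2^N$, and the left side of (9) is at most $(20480/\kappa)^{N/4}<1$. By orthogonality, $\|\boldsymbol G\|_\infty^2\ge\|\boldsymbol v\|_2^2/N^2\ge\tau_*^2/(16K)$.

*Part (iii).* Put $\gamma^2=\min\{1,\log\kappa/(8K)\}$ and $\mathcal V=\{\boldsymbol v\in[-1,1]^N:\|\boldsymbol v\|_1\ge N\tau_*/2\}$, and let $N$ be large. Fix $\boldsymbol v\in\mathcal V$.

If independent signs $s_i$ have means $\gamma\operatorname{sign}(v_i)$, Chebyshev's inequality gives $\langle\boldsymbol s,\boldsymbol v\rangle/N\ge\gamma\tau_*/4$ with probability at least $1/2$. The likelihood ratio of this law to the uniform law has second moment at most $(1+\gamma^2)^N$. By the Cauchy–Schwarz inequality, the same event has probability at least $e^{-\gamma^2N}/4$ under the uniform law.

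Draw $p_0=\lceil e^{2\gamma^2N}\rceil$ uniform sign vectors. All of them miss this event with probability at most $\exp(-e^{\gamma^2N}/4)$. A sup-norm net of $\mathcal V$ with mesh $\gamma\tau_*/8$ has only exponentially many points. Hence some choice of vectors satisfies $\max_j\langle\boldsymbol s_j,\boldsymbol v\rangle/N\ge\gamma\tau_*/8$ throughout $\mathcal V$.

Finally, $J\le p_0^K$ and $2\gamma^2K<\frac12\log(\kappa/16)$, so (9) holds for large $N$. This proves (iii) for all $p\ge p_0$. □

### A.6 Proof of theorem 4.1

Let $L_n$ and $\boldsymbol G_n$ be the sample versions of $L$ and $\boldsymbol G$. For a fixed support of size $k$, the events $\{y\le\boldsymbol x^T\boldsymbol\beta\}$ have VC dimension $O(k)$. For each $j$, the expected supremum of $|G_{n,j}-G_j|$ on this support is thus at most $C\sqrt{k/n}$; see theorems 2.6.7 and 2.14.1 in van der Vaart and Wellner (1996). The bounded differences inequality and a union bound give, uniformly in $k\ge1$,

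$$\sup_{\|\boldsymbol\beta\|_0\le k}\|\boldsymbol G_n(\boldsymbol\beta)-\boldsymbol G(\boldsymbol\beta)\|_\infty=O_p\left(\sqrt{k\log p/n}\right).$$

The algorithm takes at most $(nt)^{-1}\sum_i\rho_\tau(y_i)=O_p(B/t)$ steps, and $B/t\ge1$.

Let $\boldsymbol\beta'=\hat{\boldsymbol\beta}+su\boldsymbol e_j$, with $s=\pm1$ and $u=\sqrt{t/\bar f}$. The stopping rule gives $L_n(\boldsymbol\beta')\ge L_n(\hat{\boldsymbol\beta})-t$. Since $\boldsymbol G_n(\boldsymbol\beta')$ is a subgradient of $L_n$ at $\boldsymbol\beta'$, it follows that $sG_{n,j}(\boldsymbol\beta')\ge-t/u$. Also, $|G_j(\boldsymbol\beta')-G_j(\hat{\boldsymbol\beta})|\le\bar fu$. Using both signs,

$$\|\boldsymbol G(\hat{\boldsymbol\beta})\|_\infty\le2\sqrt{\bar ft}+O_p\left(\sqrt{\frac{B\log p}{nt}}\right).$$

Both terms have the stated order. □

### A.7 Proof of theorem 4.2

Replacing $y$ by $-y$ if necessary, assume $\tau\le1/2$. Put $\zeta=(\kappa_n/n)^{1/4}$, so that $n^{-1/4}\le\zeta\le(\log n)^{-5/4}$. In this proof, gains refer to the summed sample loss.

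*Step 1: one cell.* Let $z_1$ be a uniform sign, and obtain $z_2$ by flipping $z_1$ with probability $q$. Let

$$y=y_0+\frac\tau4(z_1+z_2)+e,$$

where $e$ is an independent standard exponential variable and $y_0\ge1$.

Starting from the model with an intercept, let $\gamma_1$ be the decrease in population loss from adding $z_1$. Let $\gamma_2$ be the further decrease from adding $z_2$. Neither depends on $y_0$, and the roles of $z_1$ and $z_2$ are symmetric. As $q\to0$, we have $\gamma_2\le\tau q/2\to0$, while $\gamma_1$ has a positive limit. Fix $q\in(0,1)$ with $\gamma_2<\gamma_1/8$.

Next fix $y_0$ so large that adding the intercept to the empty model decreases the population loss by at least $\gamma_1+5$. Adding only $z_j$ to the empty model does not decrease it, because $y>0$ and $E\rho_\tau(y-uz_j)\ge\tau Ey=E\rho_\tau(y)$.

Given $N$ observations from this cell, minimize the sample loss over the union of the models $\{1,z_1\}$ and $\{1,z_2\}$. Let $U_N$ be the infimum, over all minimizers, of the population hit rate minus $\tau$. We claim that

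$$\sqrt N\,EU_N\to c_0>0,\qquad EU_N^2\le C/N.\tag{10}$$

Each fit consists of two sample quantiles. The second statement thus follows from the Dvoretzky–Kiefer–Wolfowitz inequality in the four subsamples $\{z_j=\pm1\}$.

For the first statement, let $Q_\pm$ be the $\tau$-th quantile of $y$ given $z_1=\pm1$. The $\tau$-th quantile of $e$ exceeds $\tau$. Hence $y_0<Q_-<Q_+$, and the conditional densities are positive and continuous at these quantiles. Put $h_j=1\{y\le Q_{z_j}\}-\tau$ and $r_j=\rho_\tau(y-Q_{z_j})$, and denote sample means by bars.

By the Bahadur representation of a sample quantile, the population hit rate of fitted model $j$ is $\tau-\bar h_j+o_p(N^{-1/2})$. Its minimized average loss is $\bar r_j+O_p(N^{-1})$. Let $(Z_1,Z_2,Z_3)$ be the centered Gaussian limit of $\sqrt N(\bar h_1,\bar h_2,\bar r_1-\bar r_2)$. Then

$$\operatorname{Cov}(Z_1-Z_2,Z_3)=q\,E\left[1\{Q_-<y_0+e\le Q_+\}\left((1-\tau)Q_++\tau Q_--y_0-e\right)\right].$$

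This covariance is positive, because $\tau\le1/2$ and the density of $y_0+e$ is strictly decreasing on $[Q_-,Q_+]$. It follows that $\sqrt NU_N$ converges in law to $-Z_11\{Z_3<0\}-Z_21\{Z_3>0\}$, which has mean

$$c_0=\frac{\operatorname{Cov}(Z_1-Z_2,Z_3)}{\sqrt{2\pi\operatorname{Var}Z_3}}>0 .$$

The bound on second moments gives uniform integrability, and (10) follows.

*Step 2: the distribution.* Divide the population into disjoint regions. Each covariate vanishes outside one region, and the indicator of each region is a covariate. Let $i^*=\lfloor\log_2(1/\zeta)\rfloor$ and $m_i=2^i/\zeta$.

- Region $i$, for $0\le i\le i^*$, contains $J_i=\lfloor c_1n\zeta/\sqrt{m_i}\rfloor$ cells of probability $m_i/n$ each. A cell has the law of step 1 and three covariates: its dummy, and its dummy times $z_1$ or $z_2$.
- The outlier region contains $n$ cells of probability $\zeta/n$, each with its own dummy. In these cells $y$ is uniform on $[C_1/\zeta,C_1/\zeta+1]$.
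- Each of the above regions also contains an *anchor*, whose probability is $2/\tau$ times the total probability of its cells. On an anchor, $y$ is uniform on $[-\tau,1-\tau]$, and only the region indicator is nonzero.
- The last region has the remaining probability and no covariate other than its indicator. There, $\kappa_ny-c_2\zeta$ is uniform on $[-\tau,1-\tau]$, with $c_2^2=\gamma_1/8$.

Since $\zeta\sum_i\sqrt{m_i}\le4$, the last region has probability at least $1/2$ when $c_1$ is small and $n$ is large. The constant $C_1$ is chosen below. The conditional $\tau$-th quantile is linear in the covariates, $p\le2n$, the density is at most $\kappa_n$, and $E\rho_\tau(y)\le C$.

*Step 3: the gains.* With probability tending to one, the following hold simultaneously. Every cell of region $i$ has $m_i(1+o(1))$ observations. In every such cell, the loss reduction per observation of every submodel is within $o(1)$ of its population value. Every anchor has more than $1/\tau$ times as many observations as all cells of its region together.

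To see the second assertion, note that each submodel has fixed dimension, and its loss is convex and Lipschitz with coercive mean. Hoeffding's inequality on a finite net bounds the probability of any fixed deviation by $Ce^{-cm_i}$. The counts obey bounds of the same form. A union bound applies because $m_i\ge(\log n)^{5/4}$.

Let $\alpha$ be the coefficient of a region indicator, with $\alpha=0$ if it is not selected. Outside $[-1,1]$, the slope in $\alpha$ of the anchor's loss exceeds the Lipschitz constant of the loss of all the cells. Thus every fit has $|\alpha|\le1$ in each region with an anchor.

Consider a cell with $N$ observations, none of whose covariates is selected. The gain of one of them is within $2N$ of its gain in that cell alone with $\alpha=0$. Indeed, the loss of the cell is $N$-Lipschitz in $\alpha$, both before and after minimizing over the new coefficient.

In region $i$, the dummy therefore has gain at least $m_i(\gamma_1+3-o(1))$, while the other two covariates have gain at most $m_i(2+o(1))$. So the dummy enters first. After that, the fit in the cell is independent of all other cells. The better of $z_1,z_2$ enters next, with gain $m_i(\gamma_1+o(1))$. The remaining one then has gain $m_i(\gamma_2+o(1))$.

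Put $t_i=\gamma_1m_i/2$ for $-1\le i\le i^*$, where $m_{-1}=m_0/2$. In the outlier region, an unselected dummy of a nonempty cell has gain at least $\tau C_1/\zeta-3$. This exceeds $t_{-1}$ if $C_1$ is large. Dummies of empty cells have zero gain and never enter.

By convexity, the gain of the last region's indicator is at most the absolute slope at zero times the absolute sample quantile. This is at most

$$\frac{(c_2n\zeta+O_p(\sqrt n))(c_2\zeta+O_p(n^{-1/2}))}{\kappa_n}=\frac{\gamma_1}{8\zeta^2}(1+o_p(1))<t_{i^*},$$

with probability tending to one, since $m_{i^*}>\zeta^{-2}/2$.

*Step 4: every point of the path.* Let $k_i$ be the first time at which no gain exceeds $t_i$. All of the first $k_i$ steps have gain above $t_i$, and $k_{i^*}\le\dots\le k_0\le k_{-1}$. There are three cases.

(a) Let $k\le k_{i^*}$. The last region's indicator has not entered, so its coordinate of $\boldsymbol G$ has absolute value at least $c_2\zeta/2$.

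(b) Let $k_i\le k\le k_{i-1}$ for some $0\le i\le i^*$. By step 3, every cell of region $i$ contains exactly its dummy and the better of $z_1,z_2$. These cells contribute at least

$$\frac{m_i}n\sum_{\text{cells}}U_N$$

to the coordinate of $\boldsymbol G$ for the region indicator. Given the cell counts, the summands are independent. By (10), this lower bound has mean at least $cJ_i\sqrt{m_i}/n\ge c\zeta$ and variance at most $CJ_im_i/n^2\le C/n$.

The coefficient $\alpha$ is either zero or a sample quantile of the anchor. So the anchor's contribution is bounded in absolute value, uniformly over these $k$, by a variable with second moment at most $C/n$. By Chebyshev's inequality, the coordinate is at least $c\zeta$, except with probability $C/(n\zeta^2)\le C/\sqrt n$. A union bound covers the $O(\log n)$ values of $i$.

(c) Let $k\ge k_{-1}$. All dummies of nonempty outlier cells have entered. With probability tending to one there are at most $2n\zeta$ such cells, with total probability at most $2\zeta^2$. On the empty cells the forecast is $\alpha\le1$, so the hit rate is zero. The anchor contributes $O_p(n^{-1/2})$, as in case (b). Hence the coordinate of $\boldsymbol G$ for the outlier region is at most

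$$-\tau\zeta+2\zeta^2+O_p(n^{-1/2})\le-\tau\zeta/2 .$$

These cases cover the entire path. □
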